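# Determinantal Kernel Stability and Optimal Generalization Bounds for Kernel-Based Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Liao, Zhang, Ren, and Wang bounded the generalization gap of kernel machines by the change in the kernel matrix when one example is deleted. They measured this change in the spectral norm, and the resulting bounds do not vanish as the sample grows. The optimal bounds from uniform stability do vanish, but they ignore the spectrum of the kernel and are of constant order when the regularization parameter is of order $1/n$. We measure the same deletion through a determinant and obtain an observable, distribution-free bound for every nonnegative convex Lipschitz loss. Its stability term is never of larger order than that of uniform stability and can be smaller by a power of $n$. For the SVM with $n\lambda\ge\kappa$, where $\kappa$ bounds the kernel, we prove a matching lower bound for every spectrum, with no logarithmic loss. In particular, the worst expected gap for a kernel of rank $d\le n$ at $n\lambda=\kappa$ is of order $(d/n)^{1/3}$. We also determine the worst expected gap of kernel ridge regression and the least squares SVM for every spectrum.**

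***Index Terms*—Generalization error, kernel matrix, kernel selection, lower bounds, stability, support vector machine.**

## I. Introduction

The accuracy of the support vector machine (SVM), kernel ridge regression (KRR), and the least squares SVM (LSSVM) depends on the kernel. A standard way to choose the kernel is to add to the training error a penalty that bounds the generalization gap. A penalty computed from the kernel matrix is attractive because it needs neither labels nor retraining.

Liu *et al.* [1] proposed such a penalty, the kernel stability (KS) $\beta$. Their generalization theorems [1, Ths. 3 and 4] bound the gap by $O(\beta/n+\beta\sqrt{\ln(1/\delta)/n})$ for KRR and LSSVM, and by $O(\beta^{1/4}/\sqrt\delta)$ for the SVM. However, $\beta$ grows like $\sqrt n$ (Remark 1), so neither bound tends to zero.

Uniform stability gives more. Its optimal form is $\gamma\ln(1/\delta)$ plus a sampling term [5]–[7], where $\gamma=\kappa/(\lambda n)$ for the SVM and $\kappa$ bounds $K(x,x)$. This penalty is the same for all Gaussian kernels. It is also of constant order when $n\lambda$ is constant, which is the setting of the experiments in [1].

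In this paper we find the best penalty that depends on the spectrum. For the SVM with $n\lambda\ge\kappa$ it is, up to universal constants,

$$\min_{d\ge0}\Big\{\frac1{\lambda n^2}\sum_{j>d}\sigma_j+\Big(\frac{\kappa d}{\lambda n^2}\Big)^{1/3}\Big\},\tag{1}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of the kernel matrix. The choice $d=0$ already gives at most $\gamma$. The contributions are:

1. a high-probability bound with a penalty of the form (1) for every nonnegative convex Lipschitz loss, without a noise condition or clipping of the predictor;
2. a matching lower bound for the SVM for every spectrum, and one for the confidence term;
3. the exact order of the worst expected gap of KRR and LSSVM for every spectrum.

### A. Related Work

*1) Stability:* Bousquet and Elisseeff [2] proved uniform stability for regularized kernel machines. Their tail bound was sharpened by Feldman and Vondrák [3] and by Bousquet *et al.* [4]. Nguyen-Cung and Nguyen [5], [6] removed the last factor $\ln n$. For a loss in $[0,Q]$ with variance $V$, and $p=\ln(1/\delta)$, they bound the gap by a constant times

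$$\gamma p+\sqrt{Vp/n}+Qp/n.\tag{2}$$

The term $\gamma p$ is optimal over all uniformly stable algorithms [6], [7]. For the regularized excess risk of kernel machines, the order $\gamma p$ goes back to Sridharan *et al.* [8].

*2) Spectral bounds:* Local Rademacher complexities [9] and the SVM analyses in [10] and [11, Ch. 7] use the eigenvalues of the kernel. They assume a noise condition, clip the predictor, or pay for the range of the loss, which is of order $\sqrt{\kappa/\lambda}$. To our knowledge, neither (1) nor its optimality appears in that literature. For the square loss, closed forms give leave-one-out and effective-dimension bounds [12]–[14]. Shamir [15] and Vaškevičius and Zhivotovskiy [14] showed that dimension alone does not control least squares. Theorem 4 builds on these ideas.

*3) Outlines:* Section II fixes notation, and Section III defines the new stability. Sections IV and V give the upper and lower bounds. Section VI treats model selection, and Sections VII and VIII discuss the results and conclude. The longer proofs are in the Appendixes.

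## II. Preliminaries and Notations

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from $P$, and let $P_n$ be the empirical measure. Let $K$ be a continuous kernel on a subset of a Euclidean space, with $K(x,x)\le\kappa$. Its RKHS $\mathcal H$ is separable. We write $\|\cdot\|$ for its norm, $K_x=K(x,\cdot)$, and $\mathbf K=[K(x_i,x_j)]$. The operator $T=\mathbb E[K_x\otimes K_x]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

The generalization error is $R(f)=P\,\ell(f(x),y)$, and the empirical error is $R_{\rm emp}(f)=P_n\,\ell(f(x),y)$. Put

$$F(f)=R(f)+\lambda\|f\|^2,\qquad F_n(f)=R_{\rm emp}(f)+\lambda\|f\|^2 .$$

The algorithm returns $f_S=\arg\min F_n$, and $f_\lambda=\arg\min F$ is its population counterpart.

Unless stated otherwise, $\ell(\cdot,y)$ is nonnegative, convex, and $L$-Lipschitz. Set

$$\gamma=\frac{L^2\kappa}{\lambda n},\qquad M=\max\{\sup_y\ell(0,y),\ \gamma\},\qquad Q=M+L\sqrt{\kappa M/\lambda}.$$

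We assume $M<\infty$. The losses of $f_S$ and $f_\lambda$ lie in $[0,Q]$.

1. *SVM:* $\ell(t,y)=(1-yt)_+$ with $y=\pm1$. Here $L=1$, and $M=1$ when $n\lambda\ge\kappa$.
2. *KRR and LSSVM:* $\ell(t,y)=(t-y)^2$ with $|y|\le Y$. Take $L=2Y(1+\sqrt{\kappa/\lambda})$ and continue the loss linearly beyond $|t-y|=L/2$. For both losses the minimizers satisfy $\lambda\|f\|^2\le Y^2$, and the two losses agree on this ball. Hence the results for Lipschitz losses apply.

The gap splits as

$$R(f_S)-R_{\rm emp}(f_S)=[R(f_\lambda)-R_{\rm emp}(f_\lambda)]+G,\tag{3}$$

where

$$G=[F(f_S)-F(f_\lambda)]+[F_n(f_\lambda)-F_n(f_S)].$$

The first term in (3) is a centered i.i.d. average. Both brackets in $G$ are nonnegative, and $G$ measures overfitting.

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$.

## III. Determinantal Kernel Stability

### A. Definition

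As in [1], let $\mathbf K^i$ be $\mathbf K$ with its $i$th row and column set to zero. The empirical KS is $\hat\beta=\max_i\|\mathbf K-\mathbf K^i\|_2$, and $\beta$ is its supremum over all samples.

*Remark 1:* If $\sup_xK(x,x)=\kappa$, samples that repeat a single point give $\beta=\kappa(1+\sqrt{4n-3})/2\ge\kappa\sqrt n$, by [1, Th. 7].

*Definition 1:* For $\theta>0$, the *determinantal KS* of $\mathbf K$ is

$$\beta_\theta=\frac{\kappa}{\theta^2n}\sum_{i=1}^n\Big(1-\frac{\det(\mathbf I+\theta^2\mathbf K^i/\kappa)}{\det(\mathbf I+\theta^2\mathbf K/\kappa)}\Big).$$

The associated penalty is

$$\Psi(\mathbf K)=\inf_{\theta>0}\Big\{M\theta+\frac{L^2\beta_\theta}{\lambda n}\Big\}.$$

*Proposition 1:* We have $\beta_\theta=\frac1n\operatorname{tr}\mathbf K(\mathbf I+\theta^2\mathbf K/\kappa)^{-1}\le\min\{\kappa,\hat\beta\}$. Moreover, $\Psi(\mathbf K)$ is within a factor of two of

$$\min_{d\ge0}\Big\{\frac{L^2}{\lambda n^2}\sum_{j>d}\sigma_j+\Big(\frac{M^2\gamma d}{n}\Big)^{1/3}\Big\}.\tag{4}$$

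*Proof:* By Cramer's rule, the $i$th ratio of determinants is the $i$th diagonal entry of $(\mathbf I+\theta^2\mathbf K/\kappa)^{-1}$. This gives the trace formula. The inequality follows from $\mathbf K_{ii}\le\min\{\kappa,\hat\beta\}$.

Next, $n\beta_\theta$ lies between one half of and all of

$$\sum_j\min\{\sigma_j,\kappa/\theta^2\}=\min_d\Big\{\sum_{j>d}\sigma_j+d\kappa/\theta^2\Big\}.$$

Finally, $\inf_\theta\{M\theta+\gamma d/(n\theta^2)\}=3\cdot2^{-2/3}(M^2\gamma d/n)^{1/3}$. ∎

The summands in Definition 1 are ridge leverage scores [16]. They are evaluated at the ridge $\kappa/\theta^2$, not at the ridge $n\lambda$ of the algorithm. Since $\Psi$ depends only on eigenvalues, we also use $\Psi(nT)$, or $\Psi(n\mu)$, in which $\sigma_j$ is replaced by $n\mu_j$.

### B. Determinantal KS and Noise

The following lemma drives the upper bounds. It shows that, as seen through the kernel, Gaussian noise is close to a vector with uniformly small entries.

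*Lemma 1:* Let $\mathbf K$ be positive semidefinite with diagonal entries at most one, and let $\xi\sim N(0,\mathbf I)$. For every $\theta>0$,

$$\mathbb E\min_{\|b\|_\infty\le\theta}(\xi-b)^{T}\mathbf K(\xi-b)\le2\operatorname{tr}\mathbf K(\mathbf I+\theta^2\mathbf K)^{-1}.$$

*Proof:* Let $\mathbf H=\theta^2\mathbf K(\mathbf I+\theta^2\mathbf K)^{-1}$, and obtain $b(\xi)$ by clipping each entry of $\mathbf H\xi$ to $[-\theta,\theta]$. The map $U(\xi)=\mathbf K^{1/2}(\xi-b(\xi))$ is Lipschitz and odd, so it has mean zero. The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E\|U\|_2^2\le\mathbb E\|\nabla U\|_F^2$. Almost everywhere,

$$\nabla U=\mathbf K^{1/2}(\mathbf I-\mathbf H)+\mathbf K^{1/2}\mathbf D\mathbf H,\qquad \mathbf D=\operatorname{diag}\big(1\{|(\mathbf H\xi)_i|>\theta\}\big).$$

The first summand has squared norm $\operatorname{tr}\mathbf K(\mathbf I+\theta^2\mathbf K)^{-2}$. The second has squared norm at most $\sum_i\mathbf K_{ii}\mathbf D_{ii}\le\operatorname{tr}\mathbf D$. By Chebyshev's inequality,

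$$\mathbb E\operatorname{tr}\mathbf D\le\theta^{-2}\operatorname{tr}\mathbf H^2=\theta^2\operatorname{tr}\mathbf K^2(\mathbf I+\theta^2\mathbf K)^{-2}.$$

The two traces add up to $\operatorname{tr}\mathbf K(\mathbf I+\theta^2\mathbf K)^{-1}$, and the claim follows from $\|X+X'\|_F^2\le2\|X\|_F^2+2\|X'\|_F^2$. ∎

Clipping of frame coefficients was used by Lyubarskii and Vershynin [17] to compute Kashin representations under an uncertainty principle. Lemma 1 needs no such assumption.

## IV. Generalization Bounds With Determinantal KS

For $p\ge1$, define the confidence term

$$\eta_p=\min\Big\{\gamma p,\ \Big(\frac{M^2\gamma p^2}{n}\Big)^{1/3}\Big\}.$$

*Theorem 1:* Let $1\le p\le\sqrt n$. With probability at least $1-4e^{-p}$,

$$0\le F(f_S)-F(f_\lambda)\le G\lesssim\Psi(nT)+\eta_p .$$

Moreover, $\mathbb E[R(f_S)-R_{\rm emp}(f_S)]\lesssim\Psi(nT)$.

The main result replaces $T$ by the observed kernel matrix. Let $\hat V$ be the empirical variance of the training losses of $f_S$. It satisfies $\hat V\le QM$.

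*Theorem 2:* Let $\delta\in(0,1)$ and $p=\ln(8/\delta)\le\sqrt n$. With probability at least $1-\delta$,

$$|R(f_S)-R_{\rm emp}(f_S)|\le c\Big(\Psi(\mathbf K)+\eta_p+\sqrt{\frac{\hat Vp}{n}}+\frac{Qp}{n}\Big),\tag{5}$$

where $c$ is universal. In addition, $\mathbb E\Psi(\mathbf K)\le\Psi(nT)$.

*Remark 2:* Proposition 1 gives $\Psi(\mathbf K)\le L^2\hat\beta/(\lambda n)$. Treat $\lambda$, $\kappa$, and $Y$ as constants, as [1] does. Then (5) is $O(\hat\beta/n+\sqrt{p/n})$ for all three algorithms. Compared with [1, Th. 3], the observed $\hat\beta$ replaces $\beta$, and the deviation term is smaller by a factor of order $\sqrt n$. Compared with [1, Th. 4], a growing bound becomes a vanishing one with exponential confidence.

*Remark 3:* The last two terms of (5) are the sampling terms of (2), with an empirical variance. The remaining terms satisfy $\Psi(\mathbf K)+\eta_p\le2\gamma p$ for every sample. They can be smaller than $\gamma p$ by a power of $n$, as Table I shows.

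## V. Optimality of the Bounds

Fix a nonincreasing sequence $\mu=(\mu_j)$ of nonnegative numbers with $\sum_j\mu_j\le\kappa$. Let $\mathcal P(\mu)$ be the class of pairs $(K,P)$ such that $K(x,x)\le\kappa$ and, for every $j$, the $j$th eigenvalue of $T$ is at most $\mu_j$.

### A. SVM

*Theorem 3:* Consider the SVM with $n\lambda\ge\kappa$.

(a) For every $\mu$,

$$\sup_{\mathcal P(\mu)}\mathbb E[R(f_S)-R_{\rm emp}(f_S)]\asymp\Psi(n\mu)\asymp\min_{d\ge0}\Big\{\frac1{\lambda n}\sum_{j>d}\mu_j+\Big(\frac{\kappa d}{\lambda n^2}\Big)^{1/3}\Big\}.$$

If $\sum_j\mu_j=\kappa$, some member of $\mathcal P(\mu)$ has gap at least $c'\Psi(n\mu)$ with probability at least $c'$, where $c'>0$ is universal.

(b) For $48\le p\le\sqrt n$, there are a kernel of rank one and a distribution for which the gap equals $G$ and is at least $\eta_p/256$ with probability greater than $4e^{-p}$.

TABLE I: ORDER OF THE WORST EXPECTED GAP OF THE SVM WHEN $n\lambda=\kappa=1$

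| Spectrum | Uniform stability bound | Exact order |
|---|---|---|
| $d\le n$ eigenvalues equal to $1/d$ | $1$ | $(d/n)^{1/3}$ |
| $\mu_j\propto j^{-b}$, fixed $b>1$ | $1$ | $n^{-(b-1)/(3b-2)}$ |
| $\mu_j\propto e^{-j}$ | $1$ | $(\ln n/n)^{1/3}$ |

*Remark 4:* If $\sum_j\mu_j=\kappa$ and $\lambda\ge\kappa/\sqrt n$, the minimum in (a) is attained at $d=0$. Uniform stability then has the exact order for every spectrum. The spectrum starts to matter when $\lambda$ falls below $\kappa/\sqrt n$.

### B. KRR and LSSVM

For the square loss, $L$ depends on $\lambda$, and a direct calculation gives a sharper result in expectation.

*Theorem 4:* Consider the square loss with $|y|\le Y$ and $n\lambda\ge\kappa$. For every $\mu$,

$$\sup_{\mathcal P(\mu)}\mathbb E[R(f_S)-R_{\rm emp}(f_S)]\asymp\frac{Y^2}{n}\sum_j\frac{\mu_j}{\mu_j+\lambda}+\frac{Y^2\kappa}{\lambda n}\min\Big\{1,\frac{\mu_1}{\lambda}\Big\}^2 .$$

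The lower bound uses only the labels $\pm Y$, so it covers LSSVM.

*Remark 5:* In [1] the SVM has the weaker bound. The worst-case gaps are ordered the other way when $\mu_1\ge\lambda$. In that case LSSVM has worst gap of order $\kappa/(\lambda n)$ even at rank one, whereas the SVM benefits from spectral decay.

## VI. Model Selection

Let $\mathcal K$ be a finite set of kernels, and suppose that $p=\ln(8|\mathcal K|/\delta)\le\sqrt n$. Let $\operatorname{crit}(K)$ be the training error for $K$ plus the right side of (5). By a union bound, the predictor trained with a minimizer of $\operatorname{crit}$ has generalization error at most $\min_{K\in\mathcal K}\operatorname{crit}(K)$ with probability at least $1-\delta$.

The penalties $\hat\beta$ and $\Psi$ can rank kernels in opposite orders. Take the SVM with $n\lambda=1$ and distinct inputs. A very narrow Gaussian kernel has $\mathbf K\approx\mathbf I$, so $\hat\beta\approx1$ and $\Psi\asymp1$. A very wide one has $\mathbf K\approx\mathbf 1\mathbf 1^T$, so $\hat\beta\asymp\sqrt n$ and $\Psi\asymp n^{-1/3}$. Only $\Psi$ charges more for the kernel that memorizes the sample.

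*Time Complexity:* One eigendecomposition gives (4) in $O(n^3)$ time. Alternatively, $d$ steps of pivoted Cholesky factorization produce a matrix $\tilde{\mathbf K}\preceq\mathbf K$ of rank at most $d$ in $O(nd^2)$ time. Since $\sum_{j>d}\sigma_j\le\operatorname{tr}(\mathbf K-\tilde{\mathbf K})$, this yields a valid upper bound on (4).

## VII. Discussion

### A. Origin of the Cube Root

Nonnegativity of the loss controls loss increments in $L^1$, while local Rademacher complexities require $L^2$ control. Passing from one to the other through the range $Q$ leads to terms of the form $\sqrt{Qd/n}$. At $n\lambda=\kappa$ this is $d^{1/2}n^{-1/4}$, which is uninformative for $d\ge\sqrt n$. Lemma 1 uses the $L^1$ constraint directly and gives a bound that vanishes whenever $d=o(n)$.

### B. Scope

Optimality is proved over the classes $\mathcal P(\mu)$ and for $n\lambda\ge\kappa$. A particular distribution, or a clipped predictor, can have a smaller gap. The constants are not optimized, and we report no experiments. The cross-validation variance bounds of [1] are not addressed.

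## VIII. Conclusion

Measuring the deletion of an example through a determinant yields an observable generalization bound for kernel machines. It improves both the KS bounds and the stability term of the optimal uniform stability bound. For the SVM, its order cannot be improved for any spectrum when $n\lambda\ge\kappa$.

## Appendix A: Normalization and Tools

Replace $K$ by $K/\kappa$, $\ell(t,y)$ by $\ell(Mt/L,y)/M$, and $\lambda$ by $\lambda M/(L^2\kappa)$. This divides the risks, $\Psi$, $\eta_p$, $\gamma$, $Q$, and $\hat V^{1/2}$ by $M$. In Appendixes A–D we therefore assume $\kappa=L=M=1$, so that $\gamma=1/(\lambda n)\le1$. The case $T=0$ is trivial and is excluded.

Put

$$\varphi(\theta)=\gamma\sum_j\frac{\mu_j}{1+n\theta^2\mu_j},\qquad X(\theta)=\operatorname{tr}\mathbf K(\mathbf I+\theta^2\mathbf K)^{-1}.$$

Both functions are nonincreasing, and

$$\Psi(nT)=\inf_\theta\{\theta+\varphi(\theta)\},\qquad \Psi(\mathbf K)=\inf_\theta\{\theta+\gamma X(\theta)/n\}.$$

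Let $\psi\in(0,\gamma]$ solve $\varphi(\psi)=\psi$. Then $\psi\le\Psi(nT)\le2\psi$.

Write $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_i\varepsilon_ih(z_i)$, with independent uniform signs $\varepsilon_i$. We use symmetrization, contraction, and the fact that Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. We also use three published inequalities.

- **(T1)** [9, Th. 2.1]. If $|h|\le b$ and $Ph^2\le v$ on $\mathcal F$, then with probability at least $1-e^{-u}$,
$$\sup_{\mathcal F}(P-P_n)h\le4\operatorname{Rad}(\mathcal F)+\sqrt{2vu/n}+3bu/n.$$
- **(T2)** [18, Th. 6.12]. Let $X\ge0$ be a function of independent variables, and let $X_i$ not depend on the $i$th one. If $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$, then $X\ge\mathbb EX-\sqrt{2u\,\mathbb EX}$ with probability at least $1-e^{-u}$.
- **(T3)** [19, Th. 1]. If a fixed function $h$ takes values in $[0,b]$, then with probability at least $1-3e^{-u}$,
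$$|(P-P_n)h|\le\sqrt{2u\operatorname{Var}_{P_n}(h)/n}+3bu/n.$$

*Lemma 2:* For every $\theta>0$, $\mathbb EX(\theta)\le n\varphi(\theta)/\gamma$. With probability at least $1-e^{-p}$, $\psi\le4\Psi(\mathbf K)+4\gamma p/n$.

*Proof:* Let $C=\sum_iK_{x_i}\otimes K_{x_i}$, so that $X=X(\theta)=\operatorname{tr}C(I+\theta^2C)^{-1}$. This is concave in $C$, and $\mathbb EC=nT$. Jensen's inequality gives the first claim.

Now take $\theta=\psi\le1$. Define $C_i$ and $X_i$ by omitting $x_i$, and put

$$q_i=\langle K_{x_i},(I+\theta^2C_i)^{-1}K_{x_i}\rangle\le1.$$

The Sherman–Morrison formula gives

$$X=\sum_i\frac{q_i}{1+\theta^2q_i},\qquad 0\le X-X_i=\frac{\|(I+\theta^2C_i)^{-1}K_{x_i}\|^2}{1+\theta^2q_i}\le\frac{q_i}{1+\theta^2q_i}.$$

By (T2), $X\ge\mathbb EX/2-p$ with probability at least $1-e^{-p}$. The inverse is operator convex and operator decreasing, so $\mathbb Eq_i\ge\operatorname{tr}T(I+n\theta^2T)^{-1}=\psi/\gamma$. Hence $\mathbb EX\ge n\psi/(2\gamma)$, and on the above event

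$$\gamma X(\psi)/n\ge\psi/4-\gamma p/n.$$

The objective defining $\Psi(\mathbf K)$ is at least $\psi$ for $\theta\ge\psi$, and at least $\gamma X(\psi)/n$ for $\theta\le\psi$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: Localization.* By the general representer theorem [11, Th. 5.8], there is a measurable subgradient $a(z)\in\partial\ell(\cdot,y)(f_\lambda(x))$ with $\mathbb E[a(z)K_x]+2\lambda f_\lambda=0$. In particular $|a|\le1$. Define

$$B_g(z)=\ell(f_\lambda(x)+g(x),y)-\ell(f_\lambda(x),y)-a(z)g(x).$$

This is nonnegative, is 2-Lipschitz in $g(x)$, and vanishes when $g(x)=0$. We have

$$F(f_\lambda+g)-F(f_\lambda)=PB_g+\lambda\|g\|^2,$$

$$F_n(f_\lambda+g)-F_n(f_\lambda)=P_nB_g+\lambda\|g\|^2-(P-P_n)(ag).\tag{6}$$

For $r>0$, let $\mathcal G_r=\{g:PB_g+\lambda\|g\|^2\le r\}$. Its members satisfy $\|g\|_\infty\le\|g\|\le\rho:=\sqrt{r\gamma n}$.

Suppose that (6) is positive whenever $PB_g+\lambda\|g\|^2=r$. Then $g_S:=f_S-f_\lambda$ belongs to $\mathcal G_r$. Otherwise the segment from $0$ to $g_S$ would contain such a $g$, and convexity would make (6) nonpositive there.

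As a first application, take $r=12\gamma p$, following [8]. Contraction and McDiarmid's inequality give, with probability at least $1-e^{-p}$,

$$\sup_{\mathcal G_r}(P-P_n)(ag+B_g)\le2\rho/\sqrt n+\rho\sqrt{2p/n}<r.$$

On this event $g_S\in\mathcal G_r$. Since $G=(P-P_n)(ag_S+B_{g_S})$, we obtain

$$\Pr\{G>12\gamma p\}\le e^{-p}\qquad\text{for all }p\ge1.\tag{7}$$

For the main argument, let $k\ge1$ be a constant to be fixed in Step 5. Set

$$\omega=\max\{\psi,(\gamma p^2/n)^{1/3}\}\le1,\qquad r=k^4\omega,\qquad A=k\gamma/\omega.$$

Then

$$\varphi(\omega)\le\omega,\qquad p\le n\omega^3/\gamma,\qquad \rho p/n\le k^2\omega^2.\tag{8}$$

The implicit constants in Steps 2–4 do not depend on $k$.

*Step 2: The linear part.* Let $g\in\mathcal G_r$. Since the loss is nonnegative and $F(f_\lambda)\le1$,

$$P|ag|\le R(f_\lambda+g)+R(f_\lambda)+PB_g\le2+2r.$$

Symmetrization and contraction then give

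$$\mathbb E\sup_{\mathcal G_r}P_n|ag|\le2+2r+2\rho/\sqrt n\lesssim1+r.$$

Write $a_i=a(z_i)$ and $\mathbf K_a=[a_ia_j\mathbf K_{ij}]$. For any vectors $\xi,b$ with $\|b\|_\infty\le\theta$,

$$\sum_i\xi_ia_ig(x_i)\le\theta nP_n|ag|+\rho\sqrt{(\xi-b)^T\mathbf K_a(\xi-b)}.$$

The ordered eigenvalues of $\mathbf K_a$ are at most those of $\mathbf K$. Lemmas 1 and 2 therefore yield

$$\operatorname{Rad}(\{ag:g\in\mathcal G_r\})\lesssim\theta(1+r)+\sqrt{r\varphi(\theta)}.$$

Take $\theta=\omega/k$. Then $\varphi(\theta)\le k^2\varphi(\omega)\le r/k^2$, so the right side is at most $3r/k$.

Apply (T1) with $b=\rho$, $v=\rho(2+2r)\le4k^4\rho$, and $u=p$. By (8), $\sqrt{vp/n}\le2r/k$ and $\rho p/n\le r/k$. Thus, with probability at least $1-e^{-p}$,

$$\sup_{\mathcal G_r}(P-P_n)(ag)\lesssim r/k.\tag{9}$$

*Step 3: Values of $B_g$ below $A$.* Let $d$ be the number of indices with $n\omega^2\mu_j>1$, and let $\Pi$ project onto the corresponding eigenvectors of $T$. We have $d\le n$. From $\varphi(\omega)\le\omega$,

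$$d\le\bar d:=2n\omega^3/\gamma,\qquad\sum_{j>d}\mu_j\le2\omega/\gamma.$$

In $L^2(P)$, the set $\{\Pi g:\|g\|\le\rho\}$ is an ellipsoid with semiaxes $\alpha_j=\rho\sqrt{\mu_j}$, $j\le d$. Take a maximal $\omega$-separated subset, and let $\mathcal N$ be its size. The disjoint balls of radius $\omega/2$ around its points lie in the ellipsoid with semiaxes $2\max\{\alpha_j,\omega/2\}$. Comparing volumes, and then using the arithmetic–geometric mean inequality with $\sum_j\alpha_j^2\le\rho^2$, we obtain

$$\ln\mathcal N\le\frac d2\ln\Big(4+\frac{16\rho^2}{d\omega^2}\Big)\le\frac{n\omega^3}{\gamma}\ln\frac{12k^4}{\omega^4}.$$

The last step replaces $d$ by $\bar d$, which increases the middle expression. If $d=0$, then $\mathcal N=1$.

For a net point $h_0$, consider the cell of those $g\in\mathcal G_r$ with $\|\Pi g-h_0\|_{L^2(P)}\le\omega$. Write $g-h_0=(\Pi g-h_0)+(I-\Pi)g$. By contraction and Cauchy–Schwarz, the functions $\min\{B_g,A\}$ on this cell have Rademacher average at most

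$$2\omega\sqrt{d/n}+2\rho\Big(\sum_{j>d}\mu_j/n\Big)^{1/2}\le2\omega+2\sqrt{2r\omega}\lesssim r/k.$$

They are bounded by $A$ and have second moment at most $Ar$. Apply (T1) to each cell with $u=p+\ln\mathcal N$. By (8),

$$Au/n\lesssim k\omega^2\ln(ek/\omega)\le k^2\omega=r/k^2.$$

A union bound gives, with probability at least $1-e^{-p}$,

$$\sup_{\mathcal G_r}(P-P_n)\min\{B_g,A\}\lesssim r/k.\tag{10}$$

*Step 4: Values of $B_g$ above $A$.* We use Gaussian perturbation, as in PAC-Bayesian margin bounds [20], at a geometric sequence of levels. Since $B_g\le2\rho$, there is nothing to prove if $A\ge2\rho$. Otherwise put $t_j=3^{j-1}A$ for $0\le j\le J$, where $J$ is the largest index with $3t_J<2\rho$. Set

$$q_j=\frac{\omega^2}{2\cdot9^j},\qquad s_j^2=\frac{t_j^2}{8\ln(1/q_j)},\qquad p_j=p+J-j.$$

Let $W(x)=\sum_l\xi_le_l(x)$, where $(e_l)$ is an orthonormal basis of $\mathcal H$ and the $\xi_l$ are independent standard normal variables. For each $x$, $W(x)$ is normal with variance at most one. The law of the coefficient sequence of $g+s_jW$ has relative entropy $\|g\|^2/(2s_j^2)$ with respect to that of $s_jW$.

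For a fixed function $v$, let $\chi_v=1\{B_v>2t_j\}$. Since $Pe^{-\chi_v}\le e^{-P\chi_v/2}$,

$$\mathbb E\exp\{n(P\chi_v/2-P_n\chi_v)\}\le1.$$

Average over $v=s_jW$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-e^{-p_j}$, for all $g\in\mathcal G_r$,

$$\mathbb E_W\big[\tfrac12P\chi_{g+s_jW}-P_n\chi_{g+s_jW}\big]\le\frac{4\rho^2\ln(1/q_j)}{nt_j^2}+\frac{p_j}{n}.$$

For each $z$, we have $|B_{g+s_jW}(z)-B_g(z)|\le2s_j|W(x)|\le t_j$, except with probability at most $q_j\le1/2$. Hence

$$P\{B_g>3t_j\}\le4\Big[P_n\{B_g>t_j\}+q_j+\frac{4\rho^2\ln(1/q_j)}{nt_j^2}+\frac{p_j}{n}\Big].\tag{11}$$

Pointwise,

$$(B_g-A)_+\le\sum_{j=0}^J6t_j1\{B_g>3t_j\},\qquad \sum_{j=0}^Jt_j1\{B_g>t_j\}\le\tfrac32B_g.$$

After multiplication by $t_j$, the three error terms of (11) sum to

$$\sum_jt_jq_j\le A\omega^2\le k\omega,\qquad \sum_j\frac{\rho^2\ln(1/q_j)}{nt_j}\lesssim\frac{r\omega}{k}\ln\frac e\omega\le\frac rk,\qquad \sum_j\frac{t_jp_j}{n}\lesssim\frac{\rho p}{n}.$$

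Each is at most a constant times $r/k$. Also $\sum_je^{-p_j}\le2e^{-p}$. So, with probability at least $1-2e^{-p}$,

$$\sup_{\mathcal G_r}\big[P(B_g-A)_+-36P_nB_g\big]\lesssim r/k.\tag{12}$$

*Step 5: The tail bound.* By (9), (10), and (12), there is a universal $c_1\ge1$ such that, with probability at least $1-4e^{-p}$, every $g\in\mathcal G_r$ satisfies

$$(P-P_n)(ag)\le c_1r/k,\qquad PB_g\le37P_nB_g+c_1r/k.$$

Fix $k=75c_1$. When $PB_g+\lambda\|g\|^2=r$, the quantity (6) is at least $r/37-2c_1r/k>0$. Thus $g_S\in\mathcal G_r$, and

$$G\le(P-P_n)(ag_S)+PB_{g_S}\le2r\lesssim\omega.$$

Use this bound if $\eta_p=(\gamma p^2/n)^{1/3}$, and use (7) otherwise. This proves the first claim.

*Step 6: The expectation.* We have $\eta_p\le p\eta_1$ and $\eta_1\ge\gamma n^{-1/3}$. Using (7) for $p>\sqrt n$, we find for every $p\ge1$ that $G\lesssim\psi+p^2\eta_1$ with probability at least $1-4e^{-p}$. Integration gives

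$$\mathbb EG^2\lesssim(\psi+\eta_1)^2.\tag{13}$$

According as $n\psi^2\mu_1>1$ or not, the equation $\varphi(\psi)=\psi$ implies

$$n\psi^3\ge\gamma/2\qquad\text{or}\qquad\psi\ge\tfrac\gamma2\textstyle\sum_j\mu_j.\tag{14}$$

In the first case $\eta_1\lesssim\psi$, and (13) bounds the expected gap, which equals $\mathbb EG$.

In the second case we use the replacement argument of [2]. Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z'$. Strong convexity gives $\|f_S-f_{S'}\|\le\frac\gamma2(\|K_{x_1}\|+\|K_{x'}\|)$. The expected gap therefore satisfies

$$\mathbb E[\ell(f_S(x'),y')-\ell(f_{S'}(x'),y')]\le\gamma\operatorname{tr}T\le2\psi.\qquad∎$$

## Appendix C: Proof of Theorem 2

The inequality $\mathbb E\Psi(\mathbf K)\le\Psi(nT)$ follows from the first part of Lemma 2.

With probability at least $1-8e^{-p}$, the events of Theorem 1, Lemma 2, and (T3) for the loss of $f_\lambda$ all hold. Since $\gamma p/n\le\eta_p$, we then have $G\lesssim\Psi(\mathbf K)+\eta_p$. We also have $G\lesssim1$. By (3), it remains to replace the empirical variance of the loss of $f_\lambda$ by $\hat V$.

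Let $\Delta$ be the difference between the losses of $f_S$ and $f_\lambda$. The two empirical standard deviations differ by at most $(P_n\Delta^2)^{1/2}$. The definition of $G$ gives

$$|\Delta|\le\|g_S\|\le\sqrt{G\gamma n},\qquad P_n|\Delta|\le F_n(f_S)+F_n(f_\lambda)\le2+G.$$

Consequently,

$$\sqrt{\frac{pP_n\Delta^2}{n}}\lesssim\min\Big\{\sqrt{G\gamma p},\ \Big(\frac{G\gamma p^2}{n}\Big)^{1/4}\Big\}\le G+\eta_p.\qquad∎$$

## Appendix D: Proof of Theorem 3

The upper bound follows from Theorem 1 and the monotonicity of $\Psi$ in the eigenvalues. The explicit formula follows as in Proposition 1. Below, $\psi$ is the fixed point for the given sequence $\mu$.

*Construction.* Use the linear kernel on the unit ball of $\mathbb R^d$, with standard basis $(e_j)$. Given $\pi_j\ge0$ and $A_j\ge1$, let

$$(x,y)=\begin{cases}(e_j,-1)&\text{with probability }\pi_j,\\(e_j/A_j,+1)&\text{with probability }A_j\pi_j,\\(0,+1)&\text{otherwise.}\end{cases}$$

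Then $T$ is diagonal, with entries $\nu_j=\pi_j(1+1/A_j)\in[\pi_j,2\pi_j]$. Since $\mathbb E[yx]=0$, every $f$ has $R(f)\ge1$. Thus $f_\lambda=0$, and the gap equals $G$.

Let $D_j=\sum_iy_i\langle x_i,e_j\rangle$. If $0\le w_j\le A_j$ for all $j$, every margin of $w$ is at most one. For any such $w$, which may depend on $S$,

$$G=F(f_S)-F_n(f_S)\ge1-F_n(w)=\frac1n\sum_j\Big(w_jD_j-\frac{w_j^2}{\gamma}\Big).\tag{15}$$

*Part (a).* Take

$$\pi_j=\frac{\mu_j}{4(1+n\psi^2\mu_j)},\qquad A_j=\max\{1,\gamma\sqrt{n\pi_j}\}.$$

The sum of all the $\pi_j$ is $\psi/(4\gamma)$. Choose a finite $d$ that retains at least half of it. Since $n\pi_j\le1/(4\psi^2)$ and $\psi\le\gamma$, we have $A_j\le\gamma/\psi$. Hence $\sum_j(1+A_j)\pi_j\le1/2$, and the distribution is well defined. It belongs to $\mathcal P(\mu)$ because $\nu_j\le\mu_j$.

Suppose first that $n\pi_j\ge1$. The variable $D_j$ is centered, with variance $v=n\nu_j\ge1$ and $\mathbb ED_j^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|D_j|\ge\sqrt v/2$, so $\mathbb E(D_j)_+\ge\sqrt v/4$. By the Paley–Zygmund inequality, $D_j\ge\sqrt v/8$ with probability at least $1/64$. On this event take $w_j=\gamma\sqrt v/16\le A_j$, and otherwise take $w_j=0$. The expected contribution to (15) is at least $2^{-14}\gamma\pi_j$.

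Suppose next that $n\pi_j<1$. Then $A_j=1$ and $\pi_j\le1/4$, so

$$\Pr\{D_j=1\}\ge n\pi_j(1-2\pi_j)^{n-1}\ge n\pi_j/16.$$

On this event take $w_j=\gamma/2$, and otherwise take $w_j=0$. The expected contribution is at least $\gamma\pi_j/64$.

Summing over $j\le d$ gives $\mathbb EG\ge2^{-17}\psi$. If $\sum_j\mu_j=1$, both cases of (14) give $\eta_1\lesssim\psi$. Then (13) yields $\mathbb EG^2\lesssim\psi^2$, and the Paley–Zygmund inequality proves the statement in probability.

*Part (b).* Take $d=1$, $\pi=\min\{1/4,(\gamma^2np)^{-1/3}\}$, and $A_1=1/(2\pi)$. Then $n\pi\ge p/4$. Let $n_-$ and $n_+$ count the two nonzero types of example, so that $D_1=2\pi n_+-n_-$.

We use two facts about a binomial variable $Z$ with mean $m$ and success probability $q$.

- If $q,\epsilon\le1/2$ and $\epsilon^2m\ge3$, then $\Pr\{Z\le(1-\epsilon)m\}\ge e^{-9\epsilon^2m}$ [21].
- If $m>1$, then $\Pr\{Z\ge m\}>1/4$ [22].

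Apply the first to $n_-$ with $\epsilon^2=p/(16n\pi)$. Given any value $n_-\le n\pi$, the count $n_+$ is binomial with mean at least $n/2$, so the second applies to it. Therefore

$$\Pr\{D_1\ge\sqrt{n\pi p}/4\}\ge\tfrac14e^{-9p/16}>4e^{-p}.$$

On this event take $w_1=\gamma\sqrt{n\pi p}/8$. This is at most $A_1$ because $\gamma^2n\pi^3p\le1$. Then (15) gives $G\ge\gamma\pi p/64\ge\eta_p/256$. ∎

## Appendix E: Proof of Theorem 4

By scaling, let $Y=\kappa=1$. Put $\tau=1/(\lambda n)\le1$ and $N=\sum_j\mu_j/(\mu_j+\lambda)$.

*Upper bound.* The claimed expression is monotone in $\mu$, so we may let $\mu$ be the spectrum of $T$. We use the leave-one-out method of [12], [14]. Draw $n+1$ examples with kernel matrix $\mathbf K$ and label vector $\mathbf y$. Put

$$\mathbf H=\mathbf K(\mathbf K+n\lambda\mathbf I)^{-1},\qquad h_i=\mathbf H_{ii},\qquad \mathbf r=\mathbf y-\mathbf H\mathbf y,\qquad u_i=\frac{r_i}{1-h_i}.$$

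By the Sherman–Morrison formula, $h_i\le\tau/(1+\tau)\le1/2$. The machine trained without example $i$ has residual $u_i$ at that example and residual $r_j+\mathbf H_{ji}u_i$ at example $j\ne i$. Average over $i$ and discard the nonpositive terms $-\mathbf H_{ji}^2u_i^2$. By exchangeability, the expected gap is at most

$$\frac1{n+1}\mathbb E\Big[\sum_i(u_i^2-r_i^2)-\frac2n\mathbf u^T(\mathbf H-\operatorname{diag}(h))\mathbf r\Big].$$

We have $u_i^2-r_i^2\le6h_ir_i^2\le12h_i+12\tau(\mathbf H\mathbf y)_i^2$. Also $\|\mathbf H-\operatorname{diag}(h)\|_2\le\operatorname{tr}\mathbf H$ and $\|\mathbf u\|_2\|\mathbf r\|_2\le2(n+1)$. By concavity, $\mathbb E\operatorname{tr}\mathbf H\le2N$. The expected gap is therefore at most

$$\frac{32N}{n}+\frac{12\tau}{n+1}\mathbb E\|\mathbf H\mathbf y\|_2^2.$$

If $\mu_1\ge\lambda$, use $\|\mathbf H\mathbf y\|_2^2\le n+1$. If $\mu_1<\lambda$, use $\|\mathbf H\mathbf y\|_2\le\tau\|\mathbf K\mathbf y\|_2$. Separating the diagonal term and using $\|\mathbb E[yK_x]\|^2\le\mu_1$ gives

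$$\mathbb E(\mathbf K\mathbf y)_i^2\le2\operatorname{tr}T+2\mu_1(n^2\mu_1+n\operatorname{tr}T).$$

In this case $\tau\operatorname{tr}T\le2N/n$. Hence

$$\frac\tau{n+1}\mathbb E\|\mathbf H\mathbf y\|_2^2\le2\tau(\mu_1/\lambda)^2+8N/n.$$

*Lower bound.* By (3), the expected gap is at least $\mathbb E[F_n(f_\lambda)-\min F_n]$. We give one example for each term, both with the linear kernel.

First, let $x=e_j$ with probability $\mu_j$ for $j\le d$, and $x=0$ otherwise. Let $y$ be an independent uniform sign, so that $f_\lambda=0$. If $n_j$ counts the occurrences of $e_j$, then

$$\mathbb E[F_n(0)-\min F_n]=\frac1n\sum_{j\le d}\mathbb E\frac{n_j}{n_j+n\lambda}\ge\frac1n\sum_{j\le d}\frac{n\mu_j}{1+n\mu_j+n\lambda}.$$

The inequality uses size biasing and Jensen's inequality. As $d\to\infty$, the limit of the right side is at least $N/(2n)$.

Second, let $m=\min\{\mu_1,\lambda\}/4$ and $y=1$. Let $x=-1$ with probability $m$, and $x=\sqrt m$ otherwise. Then $T\le2m\le\mu_1$, and $f_\lambda(x)=wx$ with

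$$w=\frac{(1-m)\sqrt m-m}{T+\lambda}\in\Big[\frac{\sqrt m}{6\lambda},\frac1{\sqrt m}\Big].$$

The two values of $x(y-wx)$ differ by at least $w$. If $Z$ counts the examples with $x=-1$, then

$$F_n(f_\lambda)-\min F_n=\frac{[(P_n-P)\,x(y-wx)]^2}{P_nx^2+\lambda}\ge\frac{w^2}{n}\cdot\frac{(Z-nm)^2}{Z+2n\lambda}.$$

Let $v=nm(1-m)$. Since $\mathbb E(Z-nm)^3\le v$,

$$\mathbb E[(Z-nm)^2(Z+2n\lambda)]\le v(1+nm+2n\lambda)\le4n\lambda v.$$

By Cauchy–Schwarz, $\mathbb E[(Z-nm)^2/(Z+2n\lambda)]\ge v/(4n\lambda)$. The expected gap is thus at least a constant times $m^2/(\lambda^3n)=\tau(m/\lambda)^2$. The larger of the two lower bounds is at least half of their sum. ∎
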